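# Complex-shifted Rayleigh quotient iteration with an optimal, gap-independent radius of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projected Rayleigh Quotient Iteration (PRQI) of Friess, Gilbert and Scheichl computes an eigenpair of a Hermitian matrix by adding an imaginary part $\gamma$ to the Rayleigh quotient shift. Its convergence theorem requires an initial error angle that vanishes with the relative eigenvalue gap. We remove this requirement when $\gamma$ is $c$ times the residual norm. PRQI then converges to the target whenever the initial angle satisfies $\tan^2\theta_0<c^2/(1+c^2)$, and this threshold is sharp for monotone decrease of the angle. Classic Rayleigh Quotient Iteration has no such matrix-independent radius. We then introduce a phase correction, with which the iteration converges monotonically and cubically from every initial angle below $45^\circ$. No method can have a larger radius. A corrected step needs one factorisation, and for real data only one complex solve. Within their respective radii, both iterations reduce the residual by a factor $(K/k)^{k/2}$ in $k$ steps, where $K$ depends only on $\theta_0$ and $c$. For a fixed initial angle, the resulting iteration count for the eigenvalue is worst-case optimal, up to a constant factor, among deterministic rational Krylov methods. All results are for exact arithmetic.

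**Key words.** Rayleigh quotient iteration, complex shifts, interior eigenvalues, basin of attraction, Cayley transform

**MSC codes.** 65F15, 65Y20

## 1 Introduction

Rayleigh Quotient Iteration (RQI) turns an approximate eigenvector of a Hermitian matrix $A$ into an accurate one at a cubic rate, and it converges from almost every initial vector [10]. What it cannot guarantee is which eigenvector it finds. If the spectrum is closely spaced, even a very good approximation of the target may be carried to a neighbouring eigenvector [3, 9].

Friess, Gilbert and Scheichl [6] proposed a remedy, the *Projected Rayleigh Quotient Iteration* (PRQI). It amounts to replacing the Rayleigh quotient shift $\mu$ by $\mu-i\gamma$, where $\gamma$ is the norm or squared norm of the residual $r$. In their experiments PRQI finds the target far more reliably than RQI. Their convergence theorem, however, has a stronger hypothesis than the one for classic RQI, and they leave open the problem of proving that PRQI tolerates less accurate initial vectors.

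In this paper we solve that problem for $\gamma$ proportional to $\|r\|$, and we show how to reach the best possible tolerance. The *uniform radius* of an iteration is the largest angle $\Theta$ with the following property: for every Hermitian matrix and each of its eigenspaces, all initial vectors at an angle less than $\Theta$ from the eigenspace converge to it. The bisector of two orthogonal eigenvectors cannot converge to both, so always $\Theta\le45^\circ$. We obtain the following values.

| Iteration | Local order (at least) | Uniform radius |
|---|---|---|
| Classic RQI | cubic | $0$ |
| PRQI, $\gamma=\Vert r\Vert^2$ | cubic | $0$ |
| PRQI, $\gamma=\Vert r\Vert$ | quadratic | between $35.26^\circ$ and $43.6^\circ$ |
| Phase-corrected PRQI | cubic | $45^\circ$ |

More precisely, let $\theta_k$ and $\rho_k$ be the error angle and the residual norm after $k$ steps. For the phase-corrected iteration with $\theta_0<45^\circ$ we prove

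$$
\operatorname{artanh}(\tan^2\theta_{k+1})+\operatorname{artanh}\Big(\frac{\rho_{k+1}^2}{\rho_k^2}\Big)\le\operatorname{artanh}(\tan^2\theta_k). \tag{1.1}
$$

Thus any step that reduces the residual only slightly must reduce the angle substantially. The matrix does not appear in (1.1). Summing over $k$ shows, for example, that from an initial angle of $44^\circ$, 26 steps reduce the residual by a factor of $10^{15}$, whatever the dimension or the spectrum. A similar inequality holds for PRQI itself.

There are several earlier approaches to making RQI more predictable. Szyld [14] and Beattie and Fox [4] confine the shifts to an interval, which requires information about the eigenvalues. Closest to [6] and to our work is the paper of Absil, Sepulchre, Van Dooren and Mahony [1]. They regularise cubically convergent iterations by a residual-dependent parameter, as a heuristic for enlarging the basins of attraction. Gap-independent linear rates are known for shifted QR (see [2]), but without control over which eigenvalue is found.

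Some of our tools also have precedents. Following the spectral weights of the iterate is a standard device, used for instance in [2] and, for a continuous residual flow, in [13]. The phase of $x^*Ux$, with $U$ unitary, is used in robust quantum phase estimation [8] to locate an eigenvalue carrying weight more than $4-2\sqrt3\approx0.54$. Real and imaginary parts of a complex solve were used by Parlett and Saad [12]. Our lower bound is a resisting-oracle argument in the style of [7]. To our knowledge, the phase-corrected iteration and Theorems 3.2, 3.6 and 3.8 are new.

Section 2 recalls the two existing iterations and their convergence theory. Section 3 contains the analysis of PRQI, the corrected algorithm and its analysis, the lower bound, and the extension to generalised eigenvalue problems. Section 4 gives three exact examples, which prove the negative entries in the table.

## 2 Classic and Projected Rayleigh Quotient Iteration

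Let $A\in\mathbb C^{n\times n}$ be Hermitian, with distinct eigenvalues $\lambda_1,\dots,\lambda_N$, $N\ge2$, and spectral projectors $P_1,\dots,P_N$. The target is $\lambda_1$. It may lie anywhere in the spectrum and may be multiple. Its gap is $\delta=\min_{j>1}|\lambda_j-\lambda_1|$. For a unit vector $x$ we write

$$
\mu=x^*Ax,\qquad \rho=\|(A-\mu I)x\|,\qquad \theta=\arccos\|P_1x\|.
$$

For an iterate $x^{(k)}$ these quantities are denoted by $\mu^{(k)}$, $\rho_k$ and $\theta_k$. When we discuss a single step, a prime marks the new iterate.

In the simplified form of [6, Algorithm 3.2], PRQI is the iteration

$$
\big[A-(\mu^{(k)}-i\gamma^{(k)})I\big]z^{(k+1)}=x^{(k)},\qquad x^{(k+1)}=z^{(k+1)}/\|z^{(k+1)}\|. \tag{2.1}
$$

Classic RQI is the case $\gamma^{(k)}=0$. If $\rho_k=0$, the iteration stops and we continue the sequence as a constant one.

**Theorem 2.1** ([6], Theorem 3.2). *Let $\lambda_1$ be simple and strictly closer to $\mu^{(0)}$ than any other eigenvalue, and let $\lambda_2$ be the next closest. Suppose that $0<\gamma^{(k)}\le C_\gamma\tan^{1+q}\theta_k$ for all $k$, where $q\in\{0,1\}$. If*

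$$
\tan^{1+q}\theta_0\le\frac{|\lambda_1-\lambda_2|}{2(\|A-\lambda_1I\|+C_\gamma)}, \tag{2.2}
$$

*then*

$$
\tan\theta_1\le 2\,\frac{\|A-\lambda_1I\|+C_\gamma}{|\lambda_1-\lambda_2|}\tan^{2+q}\theta_0 .
$$

The corresponding result for classic RQI has $q=1$ and $C_\gamma=0$ [5, Proposition 4.13]. We do not use either result in our proofs.

We work with the *weights* $p_j=\|P_jx\|^2$ and abbreviate

$$
p=p_1=\cos^2\theta,\qquad p_\perp=1-p,\qquad t=\tan^2\theta,\qquad \langle f\rangle=\sum_jp_jf_j .
$$

For $\rho>0$, the standardised eigenvalues $y_j=(\lambda_j-\mu)/\rho$ satisfy

$$
\langle y\rangle=0,\qquad\langle y^2\rangle=1. \tag{2.3}
$$

The following bounds are standard (cf. [11, Chapter 11]).

**Lemma 2.2.** *If $\theta<\pi/2$, then*

$$
|\mu-\lambda_1|\le\rho\tan\theta,\qquad \delta\sin\theta\le\|(A-\lambda_1I)x\|\le\frac{\rho}{\cos\theta},\qquad\rho\le\|A-\lambda_1I\|\sin\theta .
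$$

*Proof.* We may assume $\rho>0$. By (2.3) and the Cauchy–Schwarz inequality,

$$
p^2y_1^2=\Big(\sum_{j>1}p_jy_j\Big)^2\le p_\perp(1-py_1^2),
$$

that is, $y_1^2\le t$. This is the first bound. The others follow because $\|(A-\lambda_1I)x\|^2=\rho^2(1+y_1^2)$, and this number lies between $\delta^2p_\perp$ and $\|A-\lambda_1I\|^2p_\perp$. ∎

We will also use the following consequence of the Cauchy–Schwarz inequality, valid for $c>0$ and $j>1$:

$$
(y_1^2+c^2)(y_j^2+c^2)\ge c^2(y_j-y_1)^2\ge c^2\delta^2/\rho^2. \tag{2.4}
$$

## 3 Convergence without a gap condition

Theorem 2.1 is proved by comparing the target with the unwanted eigenvalue that is amplified most. If that eigenvalue is close to $\lambda_1$, it can be amplified more than the target. But it cannot carry all of the error, because the weights must balance about $\mu$ as in (2.3). We therefore compare the target with the *average* amplification.

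### 3.1 The projected iteration

Fix $c>0$, take $\gamma=c\rho$, and set

$$
\tau=\frac{c^2}{1+c^2}.
$$

**Lemma 3.1.** *If $\rho>0$ and $t\le\tau$, then one step of (2.1) satisfies*

$$
\frac{p'}{p}\ge1+\frac{\tau-t}{c^2}\,\frac{\rho'^2}{\rho^2}.
$$

*Proof.* Let $d_j=y_j^2/(y_j^2+c^2)$ and $D=\langle d\rangle<1$. The step multiplies $p_j$ by a constant multiple of $1-d_j$, so

$$
p_j'=p_j\frac{1-d_j}{1-D},\qquad\frac{p'}{p}=1+\frac{D-d_1}{1-D}. \tag{3.1}
$$

The Rayleigh quotient minimises the residual, and $y_j^2(1-d_j)=c^2d_j$. Hence

$$
\frac{\rho'^2}{\rho^2}\le\frac{\|(A-\mu I)x'\|^2}{\rho^2}=\frac{c^2D}{1-D}. \tag{3.2}
$$

Next, (2.3) and the Cauchy–Schwarz inequality give

$$
p^2c^2d_1\le p^2y_1^2=\Big(\sum_{j>1}p_jy_j\Big)^2\le\sum_{j>1}p_jd_j\cdot\sum_{j>1}p_j(y_j^2+c^2)\le(D-pd_1)(1+c^2p_\perp).
$$

Collecting the terms in $d_1$, we obtain $p(1+c^2)d_1\le(1+c^2p_\perp)D$. Since $1/p=1+t$ and $p_\perp/p=t$, this says $d_1\le(1-\tau+t)D$. Thus $D-d_1\ge(\tau-t)D$, and the claim follows from (3.1) and (3.2). ∎

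**Theorem 3.2.** *Let $(x^{(k)})_{k\ge0}$ be generated by PRQI with $\gamma^{(k)}=c\rho_k$, and suppose that*

$$
t_0=\tan^2\theta_0<\tau. \tag{3.3}
$$

*Then $\theta_k$ decreases monotonically to zero. With $K=c^2t_0/(\tau-t_0)$ we have*

$$
|\mu^{(k)}-\lambda_1|\le\rho_k\le\rho_0\Big(\frac Kk\Big)^{k/2}\qquad(k\ge1), \tag{3.4}
$$

*and the convergence is quadratic:*

$$
\tan\theta_{k+1}\le2c\,\frac{\|A-\lambda_1I\|}{\delta}\tan^2\theta_k\qquad(k\ge0). \tag{3.5}
$$

*Proof.* By Lemma 3.1 and induction, $\theta_k$ is non-increasing. For (3.4) we may assume $\rho_k>0$. Multiplying the inequalities of the lemma gives

$$
1+t_0\ge\frac{\cos^2\theta_k}{\cos^2\theta_0}\ge1+\frac{\tau-t_0}{c^2}\sum_{l=0}^{k-1}\frac{\rho_{l+1}^2}{\rho_l^2}.
$$

The $k$ ratios in the sum therefore add up to at most $K$. By the inequality of arithmetic and geometric means, their product $\rho_k^2/\rho_0^2$ is at most $(K/k)^k$. Lemma 2.2 now gives the first inequality in (3.4), as well as $\sin\theta_k\le\rho_k/(\delta\cos\theta_0)\to0$.

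Finally, (2.4) and $y_1^2\le t<c^2$ yield

$$
\frac{\tan\theta'}{\tan\theta}\le\max_{j>1}\Big(\frac{y_1^2+c^2}{y_j^2+c^2}\Big)^{1/2}\le\frac{(y_1^2+c^2)\rho}{c\,\delta}\le\frac{2c\rho}{\delta}.
$$

Since $\rho\le\|A-\lambda_1I\|\tan\theta$, this proves (3.5). ∎

We compare this with Theorem 2.1 for the choice $\gamma^{(k)}=\rho_k$ of [6], for which $c=1$ and $q=0$. Condition (2.2) forces $\tan\theta_0<1/2$, and it becomes arbitrarily restrictive as the relative gap closes. Condition (3.3) reads $\tan\theta_0<1/\sqrt2$, an angle of about $35.26^\circ$, for every matrix. The assumption that $\lambda_1$ is the eigenvalue nearest to $\mu^{(0)}$ has disappeared as well.

The threshold $\tau$ is sharp for monotonicity (Example 3). The admissible angle tends to $45^\circ$ as $c\to\infty$, but the constants in (3.4) and (3.5) then grow, and no fixed $c$ attains $45^\circ$ (Example 2). Moreover, the cubically convergent choice $\gamma^{(k)}=\rho_k^2$ has uniform radius zero (Example 1). The next algorithm achieves the full radius and cubic convergence together.

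### 3.2 A phase-corrected algorithm

From now on $\gamma=\rho$. Consider the Cayley transform

$$
U=2i\gamma\big[A-(\mu-i\gamma)I\big]^{-1}-I .
$$

It is unitary, and on the $j$th eigenspace it acts as multiplication by

$$
\frac{1+iy_j}{1-iy_j}=e^{i\varphi_j},\qquad y_j=\tan(\varphi_j/2),\quad|\varphi_j|<\pi .
$$

A PRQI step replaces $x$ by a multiple of $x+Ux$. It thus scales the $j$th component by a factor of modulus $2\cos(\varphi_j/2)$, which peaks at $\varphi=0$. On the unit circle, however, the weights are centred in the direction of

$$
m=x^*Ux=\langle e^{i\varphi}\rangle=\kappa e^{i\beta},\qquad\kappa=|m|.
$$

We move the peak to $\beta$, which enlarges the radius, and we square the factor, which raises the order. With $\omega=e^{i\beta}$, the new iterate is the normalisation of

$$
w=x+\tfrac12(\bar\omega U+\omega U^*)x .
$$

Writing out $U$ and $U^*$ gives the following method.

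> **Algorithm 3.1** (Phase-corrected PRQI).
> **Input:** $x^{(0)}\in\mathbb C^n$ with $\|x^{(0)}\|=1$.
> For $k=0,1,2,\dots$, with $x=x^{(k)}$:
> 1. Set $\mu\leftarrow x^*Ax$ and $\gamma\leftarrow\|(A-\mu I)x\|$. Stop if $\gamma=0$.
> 2. Solve $[A-(\mu-i\gamma)I]z=x$ and $[A-(\mu+i\gamma)I]\tilde z=x$.
> 3. Set $m\leftarrow2i\gamma\,x^*z-1$ and $\omega\leftarrow m/|m|$ (or $\omega\leftarrow1$ if $m=0$).
> 4. Set $w\leftarrow(1-\operatorname{Re}\omega)x+i\gamma(\bar\omega z-\omega\tilde z)$.
> 5. Set $x^{(k+1)}\leftarrow w/\|w\|$.

The two matrices in Step 2 are adjoints of each other, so one factorisation serves both. If $A$ and $x^{(0)}$ are real, then $\tilde z=\bar z$ and

$$
w=(1-\operatorname{Re}\omega)x-2\gamma\operatorname{Im}(\bar\omega z).
$$

In that case the iterates stay real, and the only system to be solved is the one in (2.1).

### 3.3 Convergence

Put $\psi_j=\varphi_j-\beta$. By construction,

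$$
P_jw=(1+\cos\psi_j)P_jx,\qquad\langle\cos\psi\rangle=\kappa,\qquad\langle\sin\psi\rangle=0. \tag{3.6}
$$

In particular, $\|w\|\ge x^*w=1+\kappa$, so the step is well defined. We estimate the angle, the residual and the local rate in turn, assuming $\rho>0$ throughout.

**Lemma 3.3.** *If $\theta<\pi/4$, then $\cos\psi_1\ge\kappa\ge\cos2\theta>0$ and*

$$
\cos2\theta'\ge\frac{\cos2\theta}{\kappa}.
$$

*Proof.* Let $g=\cos2\theta$, so that $g=p-p_\perp=p^2-p_\perp^2$ and $2p=1+g$. By (3.6),

$$
|\kappa-pe^{i\psi_1}|=\Big|\sum_{j>1}p_je^{i\psi_j}\Big|\le p_\perp .
$$

Hence $\kappa\ge g$, and squaring gives $2p\kappa\cos\psi_1\ge\kappa^2+g$. As $\kappa\le1$, the right-hand side is at least $2p\kappa^2$, so $\cos\psi_1\ge\kappa$. The same inequality also gives

$$
2p(1+\cos\psi_1)\ge1+g+\kappa+g/\kappa=(1+\kappa)(1+g/\kappa). \tag{3.7}
$$

From $\langle\sin\psi\rangle=0$ we get $p^2\sin^2\psi_1\le p_\perp\sum_{j>1}p_j\sin^2\psi_j$. Therefore

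$$
\langle\sin^2\psi\rangle\ge\frac{p}{p_\perp}\sin^2\psi_1\ge\sin^2\psi_1\ge(1-\cos\psi_1)(1+\kappa),
$$

and so

$$
\|w\|^2=2(1+\kappa)-\langle\sin^2\psi\rangle\le(1+\kappa)(1+\cos\psi_1).
$$

Combining this with (3.7), we find

$$
1+\cos2\theta'=\frac{2p(1+\cos\psi_1)^2}{\|w\|^2}\ge\frac{2p(1+\cos\psi_1)}{1+\kappa}\ge1+\frac g\kappa .\qquad∎
$$

The next lemma needs no assumption on the angle.

**Lemma 3.4.** *We have $\cos\beta\ge\kappa$ and*

$$
\frac{\rho'^2}{\rho^2}\le\frac{1-\kappa}{1+\kappa}.
$$

*Proof.* By Jensen's inequality and (2.3), $\operatorname{Re}m=\langle2/(1+y^2)\rangle-1\ge0$. We can thus take $|\beta|\le\pi/2$, so that $b=\tan(\beta/2)$ satisfies $|b|\le1$. The half-angle formulae give, for each index $j$ (which we suppress),

$$
\begin{aligned}
y\sin\psi&=\cos\beta-\cos\psi+y\sin\beta, &&(3.8)\\
(1+y^2)\sin\psi&=2y\cos\beta-2\sin\beta+(1+y^2)\sin\beta, &&(3.9)\\
(y-b)(1+\cos\psi)&=(1+by)\sin\psi. &&(3.10)
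\end{aligned}
$$

Averaging (3.8) and (3.9), and using (2.3) and (3.6), we obtain

$$
h:=\langle y\sin\psi\rangle=\cos\beta-\kappa,\qquad\langle(1+y^2)\sin\psi\rangle=0.
$$

Multiplying (3.9) by $\sin\psi$ and averaging then gives $\langle(1+y^2)\sin^2\psi\rangle=2h\cos\beta$.

Now use (3.10), together with $(1+by)^2+(y-b)^2=(1+b^2)(1+y^2)$ and $(1+b^2)\cos\beta=1-b^2$:

$$
\begin{aligned}
\rho^{-2}\big\|[A-(\mu+b\rho)I]w\big\|^2&=\langle(1+by)^2\sin^2\psi\rangle\\
&=2(1-b^2)h-\langle(y-b)^2\sin^2\psi\rangle\\
&\le2(1-b^2)h-h^2 .
\end{aligned}
$$

The last step is the Cauchy–Schwarz inequality applied to $\langle(y-b)\sin\psi\rangle=h$. The left-hand side is non-negative and $|b|\le1$, so $h\ge0$. This is the first claim.

Since $1-h\ge\kappa$, the right-hand side is at most $2h-h^2=1-(1-h)^2\le1-\kappa^2$. The Rayleigh quotient minimises the residual and $\|w\|\ge1+\kappa$. Hence $\rho'^2/\rho^2\le(1-\kappa^2)/(1+\kappa)^2$. ∎

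**Lemma 3.5.** *If $\theta<\pi/4$, then*

$$
\tan\theta'\le\frac{4\rho^2}{\delta^2\cos^4\theta}\tan\theta,\qquad\rho'\le\frac{4\rho^3}{\delta^2\cos^5\theta}.
$$

*Proof.* Let $\eta=\rho/(\delta\cos\theta)$ and $j>1$. By (2.4) with $c=1$ and $1+y_1^2\le1/\cos^2\theta$, we have $\cos(\varphi_j/2)=(1+y_j^2)^{-1/2}\le\eta$. By Lemmas 3.4, 3.3 and 2.2,

$$
\sin^2(\beta/2)=\frac{1-\cos\beta}{2}\le\frac{1-\cos2\theta}{2}=\sin^2\theta\le\eta^2 .
$$

The addition formula gives $|\cos(\psi_j/2)|\le2\eta$, and so $1+\cos\psi_j\le8\eta^2$.

On the other hand, both $1+\cos\psi_1$ and $\|w\|$ are at least $1+\kappa\ge2\cos^2\theta$. The first bound now follows from (3.6). For the second, Lemma 2.2 gives

$$
\rho'\le\frac{\|(A-\lambda_1I)w\|}{\|w\|}\le\frac{8\eta^2\|(A-\lambda_1I)x\|}{2\cos^2\theta}\le\frac{4\eta^2\rho}{\cos^3\theta}.\qquad∎
$$

**Theorem 3.6.** *Let $(x^{(k)})_{k\ge0}$ be generated by Algorithm 3.1, and suppose that*

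$$
\theta_0<\pi/4 .
$$

*Then $\theta_k$ decreases monotonically to zero, $x^{(k)}\to P_1x^{(0)}/\|P_1x^{(0)}\|$, and (1.1) holds whenever $\rho_k>0$. With $K=\frac12\log(1/\cos2\theta_0)$ we have*

$$
|\mu^{(k)}-\lambda_1|\le\rho_k\le\rho_0\Big(\tanh\frac Kk\Big)^{k/2}\le\rho_0\Big(\frac Kk\Big)^{k/2}\qquad(k\ge1), \tag{3.11}
$$

*and the convergence is cubic:*

$$
\tan\theta_{k+1}\le8\,\frac{\|A-\lambda_1I\|^2}{\delta^2}\tan^3\theta_k,\qquad\rho_{k+1}\le\frac{23}{\delta^2}\,\rho_k^3\qquad(k\ge0). \tag{3.12}
$$

*Proof.* Since $\kappa\le1$, Lemma 3.3 shows by induction that $\theta_k$ is non-increasing. Observe that

$$
\operatorname{artanh}(\tan^2\theta)=-\tfrac12\log\cos2\theta,\qquad\operatorname{artanh}\frac{1-\kappa}{1+\kappa}=-\tfrac12\log\kappa .
$$

Lemma 3.3 therefore says that $\operatorname{artanh}(\tan^2\theta)$ drops by at least $-\frac12\log\kappa$ in one step. Lemma 3.4 says that this amount is at least $\operatorname{artanh}(\rho'^2/\rho^2)$. This proves (1.1).

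For (3.11) we may assume $\rho_k>0$. Summing (1.1) gives

$$
\sum_{l=0}^{k-1}\operatorname{artanh}(\rho_{l+1}^2/\rho_l^2)\le K .
$$

As artanh is convex and increasing on $[0,1)$, the arithmetic mean of the $k$ ratios is at most $\tanh(K/k)$. The same is then true of their geometric mean, which bounds $\rho_k$ as claimed.

Lemma 2.2 gives $|\mu^{(k)}-\lambda_1|\le\rho_k$ and $\sin\theta_k\le\sqrt2\,\rho_k/\delta\to0$. By (3.6), $P_1x^{(k)}$ is always a positive multiple of $P_1x^{(0)}$, which identifies the limit. Finally, (3.12) follows from Lemma 3.5, using $\rho\le\|A-\lambda_1I\|\sin\theta$, $\cos^2\theta>1/2$ and $4\cdot2^{5/2}<23$. ∎

Theorem 3.6 retains the cubic order of Theorem 2.1 and replaces its hypotheses by $\tan\theta_0<1$. The constant in the first bound of (3.12) is larger than the one for classic RQI, because the inverse relative gap is squared. The gap affects neither the admissible angle nor the bound (3.11). It enters the eigenvector error through $\sin\theta_k\le\sqrt2\,\rho_k/\delta$.

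### 3.4 Optimality of the iteration count

Let $\|A\|\le1$, so that $\rho_0\le1$, and fix an admissible initial angle. By (3.4) or (3.11), the eigenvalue error is at most $\varepsilon$ after

$$
(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0) \tag{3.13}
$$

steps, uniformly in $A$. We now show that no choice of shifts improves this order, even if all earlier vectors are kept.

**Definition 3.7.** A *deterministic rational Krylov method with $k$ operations* starts from $u_0=x^{(0)}$. In operation $j$ it selects a linear combination $u$ of $u_0,\dots,u_{j-1}$ and a shift $s_j\in\mathbb C\cup\{\infty\}$. It sets $u_j=(A-s_jI)^\dagger u$, where $\dagger$ is the pseudoinverse, or $u_j=Au$ if $s_j=\infty$. At the end it returns a number $\hat\lambda$. All selections, and $\hat\lambda$, are functions of the inner products $u_i^*u_l$ available at the time.

Each step of (2.1) with $\gamma=c\rho$, or of Algorithm 3.1, takes at most three such operations.

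**Theorem 3.8.** *Let $0<\Theta<\pi/4$ and $k\ge1$. For every method as in Definition 3.7 there are a real diagonal matrix $A$ with $\|A\|\le1$, an eigenvalue $\lambda_1$ of $A$, and a unit vector $x^{(0)}$ with $\theta_0\le\Theta$, such that*

$$
|\hat\lambda-\lambda_1|\ge\Big(\frac{\sin^2\Theta}{360\,k^4}\Big)^{k+1}.
$$

*Proof.* We identify a finitely supported probability measure $\nu$ on $[-1,1]$ with the problem whose eigenvalues are the support points and whose weights are the masses. Write $[\xi]$ for the unit mass at $\xi$.

*Step 1: indistinguishable problems.* Run $j\le k$ operations on $\nu$, and let $Q(\lambda)$ be the product of $\lambda-s_i$ over the finite shifts among $s_1,\dots,s_j$. For $i\le j$ we have $u_i=f_i(A)x^{(0)}$, where the function $f_i$ is determined by the selections made. Away from the zeros of $Q$, the product $Qf_i$ is a polynomial of degree at most $j$. Moreover, $u_i^*u_l=\int\bar f_if_l\,d\nu$.

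Suppose that $\tilde\nu-\nu$ is supported away from the zeros of $Q$ and annihilates $F/|Q|^2$ for every polynomial $F$ of degree at most $2k$. By induction over the operations, the first $j$ operations then make the same selections and produce the same inner products on $\tilde\nu$ as on $\nu$. In that case we call the two problems *$j$-equivalent*.

*Step 2: moving mass.* Set

$$
R=5k^2,\qquad\epsilon=\frac{\sin^2\Theta}{36k^2},\qquad a=\frac1{1+6\epsilon(2k+1)} .
$$

By *stage $j$* we mean a problem $\nu_j$, a point $\xi_j$ and a spacing $h_j>0$ with the following two properties.

(a) With the nodes $\zeta_l=\xi_j+lh_j$, $|l|\le k$, we have

$$
\nu_j\ge\pi_j:=a^{j+1}\Big([\xi_j]+6\epsilon\sum_{|l|\le k}[\zeta_l]\Big).
$$

(b) The finite shifts among the first $j$ shifts selected on $\nu_j$ have distance at least $Rh_j$ from $\xi_j$.

Note that $\pi_j$ has total mass $a^j$.

*Claim.* Given stage $j$, let $\pi$ be a finitely supported positive measure of mass $a^{j+1}$ on $I_j=[\xi_j-\epsilon h_j,\xi_j+\epsilon h_j]$. Then there is a problem $\tilde\nu\ge\pi$ that is $j$-equivalent to $\nu_j$.

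To prove this, let $L_l$, $|l|\le k$, be the Lagrange polynomials for the nodes $-k,\dots,k$. For $\lambda=\xi_j+vh_j$ with $|v|\le\epsilon$, define

$$
T[\lambda]=\sum_{|l|\le k}L_l(v)\,\frac{|Q(\zeta_l)|^2}{|Q(\lambda)|^2}\,[\zeta_l],
$$

and extend $T$ linearly. By (b), neither $\lambda$ nor any node is a zero of $Q$. Interpolation is exact in degree $2k$, so $\pi-T\pi$ annihilates all the functions $F/|Q|^2$ of Step 1, including the constant $1$.

We have $L_0(v)=\prod_{i=1}^k(1-v^2/i^2)\in[0,1]$, and for $l\ne0$,

$$
|L_l(v)|=L_0(v)\,\frac{|v|}{|l-v|}\,\frac{(k!)^2}{(k+l)!\,(k-l)!}\le2\epsilon .
$$

By (b) and $R-1\ge2k(k+1)$,

$$
\frac{|Q(\zeta_l)|^2}{|Q(\lambda)|^2}\le\Big(1+\frac{|l-v|}{R-1}\Big)^{2k}\le\exp\frac{|l-v|}{k+1}.
$$

The coefficient of $[\zeta_0]$ in $T[\lambda]$ is thus at most $e^\epsilon\le1+6\epsilon$, and each other coefficient is at most $2e\epsilon\le6\epsilon$. Hence $T\pi\le\pi_j\le\nu_j$. The probability measure $\tilde\nu=\nu_j-T\pi+\pi$ has the claimed properties.

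*Step 3: the construction.* Stage $0$ is given by $\xi_0=0$, $h_0=1/k$ and $\nu_0=\pi_0$. Given stage $j<k$, let $s_{j+1}$ be the next shift that the method selects on $\nu_j$. One of the two points $\xi_j\pm\epsilon h_j/2$ has distance at least $\epsilon h_j/2$ from $s_{j+1}$. Call it $\xi_{j+1}$, and set $h_{j+1}=\epsilon h_j/(2R)$.

The measure $\pi_{j+1}$ is then supported in $I_j$ and has mass $a^{j+1}$. The claim provides $\nu_{j+1}\ge\pi_{j+1}$ that is $j$-equivalent to $\nu_j$, so the method selects the same shifts $s_1,\dots,s_{j+1}$ on it. The finite ones all have distance at least $\epsilon h_j/2=Rh_{j+1}$ from $\xi_{j+1}$. This gives stage $j+1$.

At stage $k$, apply the claim to each of the two measures $a^{k+1}[\xi_k\pm\epsilon h_k]$. We obtain two problems on which the method returns the same $\hat\lambda$. In each, the eigenvalue $\lambda_1=\xi_k\pm\epsilon h_k$ has weight at least

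$$
a^{k+1}\ge1-6\epsilon(2k+1)(k+1)\ge\cos^2\Theta .
$$

On one of them the error is at least $\epsilon h_k=(\epsilon/k)(\epsilon/2R)^k\ge(\epsilon/2R)^{k+1}$, which is the stated bound. ∎

To guarantee accuracy $\varepsilon$ whenever $\|A\|\le1$ and $\theta_0\le\Theta$, such a method therefore needs at least $(\frac14-o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ operations. This matches (3.13) up to a constant factor.

### 3.5 Generalised eigenvalue problems

Let $M$ be Hermitian positive definite and consider $Av=\lambda Mv$. Theorems 3.2 and 3.6 apply to the matrix $M^{-1/2}AM^{-1/2}$ and the vectors $M^{1/2}x^{(k)}$. In the original variables, angles and normalisation refer to the $M$-inner product, and

$$
\rho^2=r^*M^{-1}r,\qquad r=(A-\mu M)x .
$$

The linear systems become $[A-(\mu-i\gamma)M]z=Mx$ and $[A-(\mu+i\gamma)M]\tilde z=Mx$, and $m=2i\gamma\,x^*Mz-1$. The formula for $w$ is unchanged. No matrix square root is needed, but evaluating $\rho$ takes one solve with $M$ per step.

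## 4 Examples

We give three exact examples with diagonal $3\times3$ matrices and $\lambda_1<\lambda_2<\lambda_3$. Each initial vector is specified by its weights. A step of (2.1) gives

$$
\frac{p_2'}{p_1'}=\frac{p_2}{p_1}\cdot\frac{(\lambda_1-\mu)^2+\gamma^2}{(\lambda_2-\mu)^2+\gamma^2}. \tag{4.1}
$$

The first two examples rely on the following observation.

**Proposition 4.1.** *If an iterate of (2.1) has $p_2\ge p_1$, then the iteration does not converge to the target, whatever the choice of $\gamma^{(k)}\ge0$.*

*Proof.* If $p_2\ge p_1$, then $\mu\ge(\lambda_1+\lambda_2)/2$, and (4.1) gives $p_2'\ge p_1'$. By induction, $p_1\le1/2$ for all later iterates. If $\gamma=0$ and $\mu$ is an eigenvalue, the iteration ends at that eigenvalue, which is not $\lambda_1$. ∎

**Example 1** (Small imaginary shifts have uniform radius zero). Let $\gamma=\Gamma(\rho)$, where $\Gamma(\rho)/\rho\to0$ as $\rho\to0$. This includes classic RQI and the choice $\gamma=\rho^2$. Given any angle $\theta\in(0,\pi/2)$, put $\epsilon=\frac12\tan\theta$ and take

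$$
A=\eta\operatorname{diag}\Big(0,\ 1,\ \frac{2(1+\epsilon)}{p_\perp}-1\Big),\qquad\text{with weights }\Big(p,\frac{p_\perp}2,\frac{p_\perp}2\Big).
$$

Then $\mu=\eta(1+\epsilon)$, and $\gamma/\eta\to0$ as $\eta\to0$. By (4.1),

$$
\frac{p_2'}{p_1'}\longrightarrow\frac t2\,\frac{(1+\epsilon)^2}{\epsilon^2}=2(1+\epsilon)^2>1 .
$$

For small $\eta$ the iteration therefore misses the target, however small $\theta$ is. Together with Theorem 3.2, this shows that PRQI with $\gamma=\rho$ tolerates less accurate initial vectors than classic RQI in the worst case.

**Example 2** (Uncorrected PRQI does not reach $45^\circ$). Take $A=\operatorname{diag}(0,1,4)$ with weights $(0.525,\,0.415,\,0.06)$, so that $\cos2\theta_0=0.05$ and $\theta_0<43.6^\circ$. Here $\mu=0.655$ and $\mu^2+\rho^2=1.375$. For $\gamma=\rho$, (4.1) gives

$$
\frac{p_2'}{p_1'}=\frac{0.415\cdot1.375}{0.525\cdot1.065}>1 .
$$

Thus PRQI misses the target, whereas Algorithm 3.1 converges to it by Theorem 3.6.

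For $\gamma=c\rho$ with any fixed $c$, take $A=\operatorname{diag}(0,1,2+c^2)$ with weights $(\frac12,\frac12-\epsilon,\epsilon)$. Then $\mu=\frac12+(1+c^2)\epsilon$ and $\rho^2=\frac14+O(\epsilon)$, so $p_2'/p_1'=1+6\epsilon+O(\epsilon^2)$. Fix a small $\epsilon>0$. By continuity, $p_2'>p_1'$ persists when $p_1$ is raised slightly above $1/2$. The uniform radius is therefore strictly less than $45^\circ$.

**Example 3** (The threshold $\tau$ is sharp for monotonicity). Let $\gamma=c\rho$, choose an angle with $t>\tau$, and put $\alpha=1+t+c^2t$. Take

$$
A=\operatorname{diag}(-\alpha\epsilon,\ c^2\epsilon,\ 1/\epsilon),\qquad\text{with weights }(p,\ p_\perp-\epsilon^2,\ \epsilon^2).
$$

Since $p\alpha=1+c^2p_\perp$, we have $\mu=-c^2\epsilon^3$ and $\rho^2=1+O(\epsilon^2)$. In the notation of the proof of Lemma 3.1,

$$
d_1=\frac{\alpha^2\epsilon^2}{c^2}+O(\epsilon^4),\qquad d_2=c^2\epsilon^2+O(\epsilon^4),\qquad d_3=1+O(\epsilon^2).
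$$

Using $\alpha+c^2=(1+t)(1+c^2)$ and $\alpha-c^2=1+(1+c^2)(t-\tau)$, we find

$$
\frac{D-d_1}{\epsilon^2}\longrightarrow1-\frac{p_\perp(\alpha^2-c^4)}{c^2}=1-\frac t\tau\big(1+(1+c^2)(t-\tau)\big)<0\qquad(\epsilon\to0).
$$

By (3.1), the first step increases the error angle when $\epsilon$ is small.

## 5 Conclusion

We have shown that an imaginary shift proportional to the residual norm gives PRQI a radius of convergence that does not depend on the matrix, which classic RQI lacks. Correcting the phase of the step raises this radius to the largest possible value, $45^\circ$, and makes the convergence cubic. Within their radii, both iterations approximate the target eigenvalue in a number of steps that is independent of the gap and the dimension. In the worst case, this number is of optimal order among deterministic rational Krylov methods.

Two questions remain. For uncorrected PRQI with $\gamma=\|r\|$ we have found the exact threshold for monotonicity, but have only located the uniform radius between $35.26^\circ$ and $43.6^\circ$. Also, our analysis assumes exact linear solves, and it would be useful to know how much inexactness the inequality (1.1) can absorb.
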